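\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\vD}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Asymptotically Optimal Thresholds for One-Bit Gaussian Compressed Sensing with an Arbitrary Bounded Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive one-bit system compares each random projection of a signal with a threshold computed from earlier bits. This paper finds asymptotically optimal thresholds for an arbitrary prior on the unit ball, in any dimension. The rows of the sampling matrix are independent and Gaussian, each measurement is compared once and without noise, and a threshold may not depend on later rows. We show that it is best to place the thresholds at the measurements predicted by the posterior mean, and that a bounded number of feedback rounds suffices. With $(1+\eta)m$ bits, this rule matches every $m$-bit rule up to an additive $\eta$ in squared error, with probability $1-\eta$, once $m$ exceeds a constant that depends only on $\eta$. If the normalized information density of the prior in Gaussian noise converges to a deterministic limit, we also find the optimal limiting error exactly, except at its jumps. It solves a scalar integral equation. For Bernoulli--Gaussian signals, in the limit of large dimension followed by high rate, this error exceeds Shannon's distortion-rate function by a factor of about $2.9$ at every sparsity level. We make no claim of computational efficiency.
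\end{abstract}

\section{Introduction}
One-bit compressed sensing \cite{BB08} seeks to recover a structured signal $\x\in\mathbb{R}^n$ from the comparator outputs
\begin{align}
b_i=\text{sign}(\va_i^T\x-\tau_i),\qquad i=1,\ldots,m. \label{model}
\end{align}
If the thresholds $\tau_i$ are fixed in advance, most comparisons eventually tell the decoder little that is new, and the error for sparse signals decays only polynomially in $m$ \cite{JLBB13}.

Fang, Shen and Li \cite{FSL13} asked how the thresholds should be chosen, and how small the error can then be. They proved that, under a condition on the matrix, thresholds close to the unquantized measurements give a small error. Since those measurements are unknown, they proposed to work in rounds and to center the thresholds at $\va_i^T\hat{\x}$, where $\hat{\x}$ is the last estimate. Kamilov \emph{et al.} \cite{KBAU12} had proposed to pass each hyperplane through the center of mass of an approximate posterior. Neither rule came with a proof of optimality.

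Later work answers parts of these questions. Baraniuk \emph{et al.} \cite{BFNPW17} gave polynomial-time adaptive schemes with error $\exp(-cm/(K\log(n/K)))$ for all $K$-sparse signals in the unit ball. This bound identifies neither the best thresholds nor the best error. Exact errors are known for priors with independent coordinates when the thresholds are not adaptive \cite{BKMMZ19}. For adaptive thresholds they are known in the estimation of a scalar mean \cite{KD22}. For arbitrary priors there are order-of-magnitude bounds in terms of covering numbers, both for unquantized measurements \cite{JKDP21} and for zero thresholds \cite{MWL26}. Exact predictions for the related problem of query selection have been made by the nonrigorous replica method \cite{SOS92}.

In this paper, we answer both questions in the Bayesian setting, for a Gaussian matrix whose rows are used once and in order. The prior may be any distribution on the unit ball, and no relation between $m$ and $n$ is assumed. We show that the prediction rule of \cite{FSL13,KBAU12}, run with the posterior mean, is asymptotically optimal among all rules that do not look at later rows. The optimality holds signal by signal, with high probability. Under a convergence condition on the prior, we then compute the optimal error from the information curve of Gaussian denoising. To our knowledge, neither result has appeared before, even for sparse priors with independent coordinates.

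The proof borrows several ideas from the analysis of nonadaptive models. These are the Gaussianity of posterior projections \cite{DF84,RP19}, the use of weak side information to make the posterior covariance small \cite{Mon08,EM22}, adaptive interpolation \cite{BM19}, and Hamilton--Jacobi equations for the mutual information \cite{Mou21}. For a general prior and a general adaptive rule, however, the free energy need not concentrate. We therefore derive a Hamilton--Jacobi equation that holds along individual realizations. Its Hamiltonian depends on the rule and on the boundary slope of the solution. Optimality then follows from a comparison principle.

Section \ref{sec:form} describes the model, and Section \ref{sec:main} states the results. The two theorems are proved in Section \ref{sec:proof}. Section \ref{sec:sparse} treats sparse signals at high rate, and Section \ref{sec:concl} concludes.

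\section{Problem Formulation}\label{sec:form}
The signal $\x$ is drawn from a known prior $\mu$ on the Euclidean unit ball of $\mathbb{R}^n$. The rows $\va_i$ in (\ref{model}) are independent $\mathcal{N}(\boldsymbol{0},\boldsymbol{I}_n)$ vectors, independent of $\x$, and $\text{sign}(0)=-1$.

A threshold rule is \emph{causal} if $\tau_i$ is a measurable function of $\va_1,\ldots,\va_i$, of $b_1,\ldots,b_{i-1}$, and of an independent random seed. The rule may depend on $\mu$ in any way. Let $\F_i$ be generated by the seed and the first $i$ rows and bits. An \emph{estimate from $m$ bits} is any $\F_m$-measurable vector.

The \emph{posterior-mean rule} with block length $k$ is the causal rule
\begin{align}
\tau_{i+1}=\va_{i+1}^T\z_i,\qquad \z_i=\E\big[\x\mid\F_{k\lfloor i/k\rfloor}\big]. \label{rule}
\end{align}
It uses one round of feedback for every $k$ measurements.

Logarithms are natural, and $h_b$ is the binary entropy. We write $G$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Define
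\begin{align}
\sH(r)=\E\,h_b\Big(\Phi\big(G\sqrt{(1-r)/r}\big)\Big),\qquad \sC(r)=\ln2-\sH(r),\qquad 0\le r\le1,
\end{align}
with $\sH(0)=0$. Set $\sC(r)=0$ for $r>1$, and $\sC(y/0)=0$ for all $y\ge0$. For $r\le 1$, $\sC(r)$ is the mutual information between the sign of a standard normal variable and a jointly Gaussian observation that leaves residual variance $r$.

The prior will enter through the denoising problem $\boldsymbol{y}=\sqrt{\gamma}\,\x+\boldsymbol{g}$, where $\boldsymbol{g}\sim\mathcal{N}(\boldsymbol{0},\boldsymbol{I}_n)$. Its \emph{information density} is the random variable
\begin{align}
\iota_\mu(\gamma)=\ln\frac{p(\boldsymbol{y}\mid\x)}{p(\boldsymbol{y})}.
\end{align}

\section{Optimal Thresholds and Their Error: Analysis}\label{sec:main}
The first theorem says which thresholds to use.

\begin{theorem}\label{thm1}
For every $\eta\in(0,1)$ there is a number $m_0$ such that the following holds for all $n$, all priors on the unit ball of $\mathbb{R}^n$, all $m\ge m_0$, and all block lengths $1\le k\le m/m_0$. Let $\hat{\x}'$ be any estimate from $m$ bits of any causal rule. Run the posterior-mean rule on the same signal for $m'=\lceil(1+\eta)m\rceil$ measurements, and let $\hat{\x}$ be the average of $\z_m,\ldots,\z_{m'-1}$. Then
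\begin{align}
P\big(\|\x-\hat{\x}\|^2>\|\x-\hat{\x}'\|^2+\eta\big)\le\eta .
\end{align}
\end{theorem}

The second theorem gives the resulting error. Its parameter $N$ sets the scale of the number of bits and need not be the dimension.

\begin{theorem}\label{thm2}
Let $\mu_N$, $N=1,2,\ldots$, be priors on unit balls of arbitrary dimensions. Suppose that, for a deterministic function $I$,
\begin{align}
\iota_{\mu_N}(Ns)/N\to I(s)\quad\text{in probability, for every }s\ge0. \label{stable}
\end{align}
Put
\begin{align}
R(y)=\sup_{s\ge0}\,\big[I(s)-sy/2\big]. \label{legendre}
\end{align}
There is a unique nonincreasing right-continuous function $D:[0,\infty)\to[0,4]$ such that, for all $t\ge0$,
\begin{align}
\int_0^t\sC\Big(\frac{y}{D(u)}\Big)du\le R(y)\quad\text{for all }y\ge0,\qquad\text{with equality at }y=D(t). \label{main}
\end{align}
Let $\alpha>0$ and $m=\lfloor\alpha N\rfloor$.
\begin{enumerate}
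\item For any causal rules, any estimates $\hat{\x}'$ from $m$ bits, and any $\eta>0$, we have $P(\|\x-\hat{\x}'\|^2<D(\alpha)-\eta)\to0$.
\item If $D$ is continuous at $\alpha$, then under the posterior-mean rule with $k=o(N)$, the error $\|\x-\E[\x\mid\F_m]\|^2$ tends to $D(\alpha)$ in probability and in mean.
\end{enumerate}
\end{theorem}

For sparse signals with Gaussian amplitudes, (\ref{main}) can be solved at high rate.

\begin{corollary}\label{cor}
Fix $\kappa\in(0,1)$. Let $\xi_1,\ldots,\xi_n$ be independent with law $(1-\kappa)\delta_0+\kappa\mathcal{N}(0,1)$, and let $\mu_n$ be the law of $\boldsymbol{\xi}/\sqrt n$ conditioned on the unit ball. Then (\ref{stable}) holds with $N=n$, and $I(s)$ is the mutual information between $\xi_1$ and $\sqrt s\,\xi_1+G$. As $\alpha\to\infty$,
\begin{align}
D(\alpha)=(1+o(1))\,e^{A-1}\cdot\kappa\,e^{2h_b(\kappa)/\kappa}\,2^{-2\alpha/\kappa},\qquad A=\frac1{\ln2}\int_0^1\frac{\sH(r)}{r}\,dr. \label{highrate}
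\end{align}
\end{corollary}

\emph{Remark 1:} With $k=\lfloor m/m_0\rfloor$, the number of rounds in Theorem \ref{thm1} is bounded in terms of $\eta$ alone, while the competing rule may adapt after every bit. No random deviation has to be added to the thresholds. Squared errors are at most $4$, so the final posterior mean also has mean squared error at most $\E\|\x-\hat{\x}'\|^2+5\eta$.

\emph{Remark 2:} In (\ref{main}), $R(y)$ is the information needed to reach error $y$. A bit taken when the error is $D(u)$ supplies $\sC(y/D(u))$ of it. The error drops to a level as soon as the supply for that level meets the need, and it may do so by a jump. For example, if $I(s)=\min\{s/2,1\}$, then $D$ jumps from $1$ to $0$ at $\alpha=1/\ln2$.

\emph{Remark 3:} The factor after $e^{A-1}$ in (\ref{highrate}) is the high-rate form of Shannon's distortion-rate function at $\alpha$ bits per coordinate \cite{RB88}. That function describes an unrestricted encoder that sees the whole signal. Numerically $A\approx2.05$. Random projections and comparators therefore cost a factor of about $2.9$, or $4.6$ dB, for every $\kappa$.

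\emph{Remark 4:} The scheme of \cite{FSL13} requantizes the same measurements in each round, whereas our model takes a new row for every bit. Our lower bound covers neither requantization nor thresholds that depend on later rows. The proof gives no explicit $m_0$, and the posterior mean may be hard to compute.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec:proof}
We consider a sequence of priors, causal rules, and block lengths $k=o(N)$, indexed by $N\to\infty$. Condition (\ref{stable}) is not assumed unless stated. Fix a horizon $L$, and continue each rule, arbitrarily if necessary, for $\lfloor LN\rfloor+1$ measurements. Estimates may be assumed to lie in the unit ball, since projecting onto it does not increase the error.

\subsection{The Scalar Comparator}
For $0<y\le v$ and an offset $\theta\in[-\infty,\infty]$, let
\begin{align*}
H(y;v,\theta)=\E\,h_b\Big(\Phi\Big(\frac{\sqrt{v-y}\,G-\theta}{\sqrt y}\Big)\Big).
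\end{align*}
Set $H(0;v,\theta)=0$, and $H(y;v,\theta)=H(v;v,\theta)$ for $y>v$. Thus $H(y;v,0)=\ln2-\sC(y/v)$. For a law $\nu$ on $[-\infty,\infty]$, let $H(y;v,\nu)$ be the average over $\theta\sim\nu$. It is jointly continuous in $(y,v,\nu)$ for $v>0$. Finally, put
\begin{align*}
\psi(z)=\frac{\varphi(z)^2}{\Phi(z)\Phi(-z)},\qquad\Lambda(y,v)=\frac1{2y}\,\E\,\psi\big(G\sqrt{v/y-1}\big),\qquad 0<y\le v.
\end{align*}

\begin{lemma}\label{lem:scalar}
The function $H(\cdot\,;v,\nu)$ is concave and nondecreasing. On $(0,v)$ its derivative is at most $\Lambda(y,v)$, with equality for zero offset. The function $\Lambda$ is nonincreasing in $y$, strictly decreasing in $v$, and satisfies $1/(\pi v)\le\Lambda(y,v)\le1/(\pi y)$.
\end{lemma}
\begin{IEEEproof}
Let $\theta$ be finite. Take a Brownian motion $B$, and put $b=1\{B_v>\theta\}$ and $Z_r=(B_r-\theta)/\sqrt{v-r}$. It\^o's formula for $h_b(\Phi(Z_r))$ gives
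\begin{align*}
\partial_yH(y;v,\theta)=\frac{\E\psi(Z_{v-y})}{2y}=\frac12\E S_{v-y}^2,\qquad S_r=\E\Big[\frac{B_v-B_r}{v-r}\,\Big|\,b,(B_u)_{u\le r}\Big].
\end{align*}
Given $B_v$, the process $(B_v-B_r)/(v-r)$ is a martingale. Hence $S_r$ is a martingale, and $\E S_r^2$ is nondecreasing in $r$. This proves concavity, a property also used in \cite{BKMMZ19}.

The ratio $\Phi(z)/\varphi(z)=\int_{-\infty}^0e^{-uz-u^2/2}du$ is strictly log-convex. So $\psi$ is even and strictly log-concave, and it decreases strictly in $|z|$. The mean of such a function under a Gaussian law of fixed variance is largest when the law is centered. This gives the bound by $\Lambda$. The remaining claims follow from concavity, from the monotonicity of $\psi$, and from $\psi(0)=2/\pi$.
\end{IEEEproof}

\subsection{An Auxiliary Gaussian Channel}
We introduce two kinds of side information, which are used only in the analysis. The first is the quantized norm $J=\lfloor q\|\x\|^2\rfloor$, where $q=\lceil(N/k)^{1/4}\rceil$. The second is the process $\Y_s=Ns\,\x+\sqrt N\,\boldsymbol{W}_s$, where $\boldsymbol{W}$ is an independent Brownian motion in $\mathbb{R}^n$. For a number $s_N\in[0,N^{-1/2}]$ to be chosen, let
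\begin{align*}
\G(t,s)&=\sigma\big(J,\ \F_{\lfloor tN\rfloor},\ (\Y_r)_{r\le s_N+s}\big),& \M(t,s)&=\E[\x\mid\G(t,s)],\\
e_N(t,s)&=\|\x-\M(t,s)\|^2,& \lambda(t,s)&=\|\Cov(\x\mid\G(t,s))\|_{\rm op}.
\end{align*}
We write $\langle\cdot\rangle$ for integration over $[0,L]\times[0,\infty)$ against $dt\,\varrho(ds)$, where $\varrho=\delta_0+e^{-s}ds$. The atom keeps track of the boundary $s=0$.

For every $\G(t,s)$-measurable $\vu$ in the unit ball,
\begin{align}
\|\x-\vu\|^2=e_N(t,s)+\|\M(t,s)-\vu\|^2+2(\x-\M(t,s))^T(\M(t,s)-\vu). \label{pyth}
\end{align}
The last term has conditional second moment at most $16\lambda(t,s)$. The next lemma shows that it is negligible.

\begin{lemma}\label{lem:pin}
For every causal rule, $s_N$ can be chosen so that $\E\langle\lambda\rangle\to0$. For the posterior-mean rule we may, and do, take $s_N=0$. In that case also $\E\int_0^L\|\z_{\lfloor tN\rfloor}-\M(t,0)\|^2dt\to0$.
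\end{lemma}
\begin{IEEEproof}
In a Gaussian channel, the derivative of the minimum mean squared error with respect to the signal-to-noise ratio is $-\E\|\Cov\|_F^2$, where $\Cov$ is the posterior covariance; see, e.g., \cite{EM22}. Hence, for each $i$,
\begin{align*}
\int_0^\infty\E\|\Cov(\x\mid J,\F_i,\Y_s)\|_F^2\,ds\le1/N.
\end{align*}
This handles the part $s>0$. Averaging over $i$, we also find $s_N\le N^{-1/2}$ with $\int_0^L\E\lambda(t,0)^2dt\le LN^{-1/2}$. This proves the first claim.

For the posterior-mean rule, let $\M_i$ and $\boldsymbol{\Sigma}_i$ be the mean and covariance of $\x$ given $\F_i$. Put $\vu(\va)=\E[(\x-\M_i)b_{i+1}\mid\F_i,\va_{i+1}=\va]$. Since $b_{i+1}$ is binary with variance at most one, Bessel's inequality gives
\begin{align*}
\E\big[\|\M_{i+1}-\M_i\|^2\mid\F_i\big]\ge\E_{\va}\|\vu(\va)\|^2\ge\big\|\E_{\va}\vu(\va)\va^T\big\|_F^2
=\frac2\pi\Big\|\E\Big[(\x-\M_i)\frac{(\x-\z_i)^T}{\|\x-\z_i\|}\,\Big|\,\F_i\Big]\Big\|_F^2,
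\end{align*}
with $0/0=0$. Replacing $\M_i$ by $\z_i$ changes the last matrix by at most $\|\M_i-\z_i\|$ in norm. The new matrix is $\succeq\boldsymbol{\Sigma}_i/2$, because $\|\x-\z_i\|\le2$.

Orthogonality of martingale increments gives $\sum_i\E\|\M_{i+1}-\M_i\|^2\le1$ and $\sum_i\E\|\M_i-\z_i\|^2\le k$. So the average of $\E\|\boldsymbol{\Sigma}_i\|_{\rm op}$ over $i\le LN$ is $O(\sqrt{k/N})$.

Finally, for each value $j$ of $J$,
\begin{align*}
P(J=j\mid\F_i)\,\E[(\x-\M_i)(\x-\M_i)^T\mid\F_i,J=j]\preceq\boldsymbol{\Sigma}_i.
\end{align*}
With $i=\lfloor tN\rfloor$, both $\E\lambda(t,0)$ and $\E\|\M(t,0)-\M_i\|^2$ are therefore at most $(q+1)\E\|\boldsymbol{\Sigma}_i\|_{\rm op}$. The claim follows because $q\sqrt{k/N}\to0$.
\end{IEEEproof}

We now relate the errors to the entropy of the bits. With $i=\lfloor tN\rfloor$, define
\begin{align*}
h_N(t,s)&=\E\big[h_b\big(P(b_{i+1}=1\mid\G(t,s),\va_{i+1})\big)\mid\G(t,s)\big],\\
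I_N(s)&=\frac12\int_0^s\|\x-\E[\x\mid J,\Y_r]\|^2dr.
\end{align*}
The random function $I_N$ is $2$-Lipschitz and does not depend on the rule.

\begin{lemma}\label{lem:balance}
For $t\le L$,
\begin{align}
\frac12\int_0^se_N(t,r)\,dr=I_N(s)+\int_0^t\big[h_N(u,s)-h_N(u,0)\big]du+\varepsilon_N(t,s), \label{balance}
\end{align}
where $\E\langle|\varepsilon_N|\rangle\to0$. Moreover, $I_N(s)-\iota_{\mu_N}(Ns)/N\to0$ in probability for each $s$.
\end{lemma}
\begin{IEEEproof}
Let $\iota_i(s)=\ln[p(\Y_s\mid\x)/p(\Y_s\mid J,\F_i)]$. The endpoint $\Y_s$ is sufficient for the path up to time $s$. Girsanov's formula, as in \cite{Dun70}, gives
\begin{align}
\iota_i(s)=\frac N2\int_0^s\|\vu_r\|^2dr+\sqrt N\int_0^s\vu_r^Td\boldsymbol{W}_r,\qquad\vu_r=\x-\E[\x\mid J,\F_i,\Y_r]. \label{duncan}
\end{align}
The last term has variance at most $4Ns$. Bayes' rule gives
\begin{align*}
\iota_i(s)-\iota_{i-1}(s)=\ell_i(s)-\ell_i(0),\qquad\ell_i(s)=-\ln P(b_i\mid J,\F_{i-1},\Y_s,\va_i).
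\end{align*}
The variables $\ell_i(s_N+s)-h_N((i-1)/N,s)$ are martingale differences with bounded variance. Sum over $i\le tN$, take the difference between the identities at $s_N+s$ and at $s_N$, and divide by $N$. This gives (\ref{balance}) with $\E|\varepsilon_N(t,s)|=O((1+\sqrt s)N^{-1/2})$.

Removing the conditioning on $J$ changes $\iota_0(s)$ by $\ln[P(J\mid\Y_s)/P(J)]$. Its mean absolute value is at most $2\ln(q+1)=o(N)$. Together with (\ref{duncan}), this proves the last claim.
\end{IEEEproof}

\subsection{The Entropy of the Next Bit}
Given $\G(t,0)$, the next threshold is a function $\tau(\va)$ of the next row. Let $\nu_t$ be the conditional law of the offset $\theta(\va)=\tau(\va)-\va^T\M(t,0)$. Put $H^N_t(y)=H(y;e_N(t,0),\nu_t)$, and $H^N_t=0$ if $e_N(t,0)=0$. The function $H^N_t$ does not depend on $s$.

\begin{lemma}\label{lem:gauss}
For every $\epsilon>0$,
\begin{align}
\E\Big\langle\big|h_N(t,s)-H^N_t(e_N(t,s))\big|\,1\{e_N(t,0)\ge\epsilon\}\Big\rangle\to0. \label{gauss}
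\end{align}
\end{lemma}
\begin{IEEEproof}
Draw $(t,s)$ from the normalized measure $dt\,\varrho(ds)$. Write $\G,\M,v$ for the $\sigma$-field, the mean and the squared error at $(t,0)$, and $\G',\M',w$ for those at $(t,s)$. Let $\vD=\M'-\M$. By Lemma \ref{lem:pin}, both conditional covariances have operator norm $o_P(1)$. Their traces are at most one, so their Frobenius norms are also $o_P(1)$.

By (\ref{pyth}), $\|\vD\|^2=v-w+o_P(1)$. Also $w=\|\x\|^2-\|\M'\|^2-2(\x-\M')^T\M'$, and $J$ determines $\|\x\|^2$ to within $1/q$. Hence $w=\bar w+o_P(1)$, where $\bar w=\E[w\mid\G']$.

We first show that the projected posterior is nearly Gaussian. Let $P_{\va}$ be the law of $\va^T(\x-\M')$ given $\G'$ and $\va$. If $\tilde{\x}$ is an independent copy of $\x$ given $\G'$, then $\|\x-\tilde{\x}\|^2=2\bar w+o_P(1)$. So the characteristic function of $P_{\va}$ satisfies
\begin{align}
\E_{\va}\big|\widehat P_{\va}(\zeta)-e^{-\zeta^2\bar w/2}\big|^2
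=\E\big[e^{-\zeta^2\|\x-\tilde{\x}\|^2/2}-2e^{-\zeta^2(w+\bar w)/2}+e^{-\zeta^2\bar w}\mid\G'\big]=o_P(1). \label{clt}
\end{align}

We next show that $\va^T\vD$ is nearly independent of the offset. Put $\chi_{\vD}(\va)=e^{\mathrm{i}\zeta\va^T\vD}-e^{-\zeta^2\|\vD\|^2/2}$. In the Gaussian $L^2$ space, a direct computation gives $|(\chi_{\vD},\chi_{\tilde\vD})|\le\zeta^2|\vD^T\tilde\vD|$. Given $\G$, the vector $\vD$ is centered and its covariance is $\preceq\Cov(\x\mid\G)$. Taking $\tilde\vD$ to be an independent copy, we see that the operator $\E[\chi_{\vD}\otimes\overline{\chi_{\vD}}\mid\G]$ has Hilbert--Schmidt norm at most $\zeta^2\sqrt{\lambda(t,0)}$. The function $\theta(\cdot)$ is $\G$-measurable. Hence, for every continuous $g$ on $[-\infty,\infty]$ with $|g|\le1$,
\begin{align}
\E\Big[\big|\E_{\va}\,g(\theta(\va))\chi_{\vD}(\va)\big|^2\,\Big|\,\G\Big]\le\zeta^2\sqrt{\lambda(t,0)}=o_P(1). \label{indep}
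\end{align}

Realize all $N$ on one product space. Any subsequence has a further subsequence along which the above errors vanish almost surely, for all rational $\zeta$ and a countable dense set of functions $g$. Fix such an outcome. Consider any subsequence on which $v\ge\epsilon$ and $(v,w,\nu_t)$ converges, say to $(v_*,w_*,\nu_*)$. By (\ref{clt}) and (\ref{indep}), as functions of $\va$,
\begin{align*}
\big(\theta(\va),\ \va^T\vD,\ P_{\va}\big)\to\big(\theta,\ \sqrt{v_*-w_*}\,G,\ \mathcal{N}(0,w_*)\big)
\end{align*}
in distribution, where $\theta\sim\nu_*$ is independent of $G$. Now
\begin{align*}
h_N(t,s)=\E_{\va}\,h_b\big(P_{\va}((\theta(\va)-\va^T\vD,\infty))\big).
\end{align*}
The integrand is continuous at the limit unless $w_*=0$ and $\theta=\sqrt{v_*}\,G$, which has probability zero. Thus $h_N(t,s)\to H(w_*;v_*,\nu_*)$. By continuity, $H^N_t(w)$ has the same limit. Bounded convergence gives (\ref{gauss}).
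\end{IEEEproof}

\subsection{Two Deterministic Lemmas}
Lemmas \ref{lem:balance} and \ref{lem:gauss} will lead to a Hamilton--Jacobi equation. The next lemma solves it. It is a Hopf formula for a Hamiltonian that is only measurable in time, and its proof is a deterministic form of adaptive interpolation \cite{BM19}.

\begin{lemma}\label{lem:hopf}
Let $F$ be Lipschitz on $[0,T]\times[0,\infty)$ and concave in $s$. Suppose that $w=2\partial_s^+F$ lies in $[0,4]$ and is nonincreasing in $t$. Suppose also that $\partial_tF=H_t(w)$ almost everywhere. Here $H_t:[0,\infty)\to[0,\ln2]$ is measurable in $t$, and is continuous, concave and nondecreasing with $H_t(0)=0$. Define $R$ by (\ref{legendre}) with $I=F(0,\cdot)$. Then
\begin{align}
F(T,s)=\min_{y\ge0}\Big\{R(y)+\frac{sy}2+\int_0^TH_u(y)\,du\Big\}, \label{hopf}
\end{align}
and for $s=0$ the minimum is attained at $y=w(T,0)$.
\end{lemma}
\begin{IEEEproof}
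Call the right side $U(s)$. The minimum exists because $R$ is lower semicontinuous and vanishes on $[4,\infty)$. Let $H_u'$ be the right derivative, so that $H_u'(y)\le(\ln2)/y$.

Fix $y>0$ and $t'<t$, and put $c(u)=2\int_u^tH_r'(y)dr$. By the chain rule and Fubini's theorem, for almost every $s$,
\begin{align}
F(t,s)=F(t',s+c(t'))+\int_{t'}^t\big[H_u(y)-yH_u'(y)-B_u\big]du. \label{char}
\end{align}
Here $B_u=H_u(y)+H_u'(y)(w_u-y)-H_u(w_u)\ge0$ and $w_u=w(u,s+c(u))$. Take $t'=0$ and $t=T$, and drop $B_u$. The definition of $R$ and continuity then give $F(T,\cdot)\le U$.

For the reverse inequality, fix $\delta>0$ and an integer $p$. Put $t_j=jT/p$, $\beta=2T/(p\delta)$, and
\begin{align*}
\omega_j(s)=w(t_{j-1},s)-w(t_j,s+\beta)\ge0.
\end{align*}
Starting from $s_p=s$, define backwards
\begin{align*}
y_j=w(t_j,s_j)+\delta,\qquad s_{j-1}=s_j+2\int_{t_{j-1}}^{t_j}H_u'(y_j)\,du<s_j+\beta .
\end{align*}
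Apply (\ref{char}) on $[t_{j-1},t_j]$ with $y=y_j$, at starting points decreasing to $s_j$. By monotonicity, $w_u$ is within $\omega_j(s_j)$ of $y_j-\delta$. Concavity of $H_u$ then gives $B_u\le H_u(\delta)+2\omega_j(s_j)/\delta$.

Let $y_*=w(0,s_0)$, so that $F(0,s_0)=R(y_*)+s_0y_*/2$. Summing over $j$, we get
\begin{align*}
F(T,s)\ge R(y_*)+\frac{sy_*}2+\sum_j\int_{t_{j-1}}^{t_j}\big[H_u(y_j)+H_u'(y_j)(y_*-y_j)\big]du-\int_0^TH_u(\delta)du-\beta\sum_j\omega_j(s_j).
\end{align*}
By concavity, the first three terms add up to at least $U(s)$.

Each increment $s_{j-1}-s_j$ is a nondecreasing function of $s_j$. So the map $s\mapsto s_j$ is increasing and does not shrink distances. Since $s_j\le s+2T/\delta$, for every $S>0$ we have
\begin{align*}
\sum_j\int_0^S\omega_j(s_j)\,ds\le\sum_j\int_0^{S+2T/\delta}\omega_j(r)\,dr\le4(S+2T/\delta)+4p\beta .
\end{align*}
This bound does not depend on $p$. Let $p\to\infty$ and then $\delta\to0$. We obtain $\int_0^S(U-F(T,\cdot))\le0$, which proves (\ref{hopf}).

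A minimizer at $s>0$ is a supergradient of $2F(T,\cdot)$ at $s$. These minimizers therefore tend to $w(T,0)$ as $s\downarrow0$. Lower semicontinuity gives the last claim.
\end{IEEEproof}

We say that $d:[0,L)\to[0,4]$ is \emph{admissible} for $R$ if, for all $t$, we have $R(d(t))<\infty$ and
\begin{align}
R(d(t))-R(y)\le\int_0^t\Big[\sC\Big(\frac{d(t)}{d(u)}\Big)-\sC\Big(\frac y{d(u)}\Big)\Big]du\qquad\text{for all }y>d(t). \label{adm}
\end{align}
Every solution of (\ref{main}) is admissible.

\begin{lemma}\label{lem:comp}
Let $D,d:[0,L)\to[0,4]$ be nonincreasing and right-continuous. If $D$ solves (\ref{main}) and $d$ is admissible for the same $R$, then $D\le d$. In particular, (\ref{main}) has at most one such solution.
\end{lemma}
\begin{IEEEproof}
Fix $\eta,\epsilon>0$ and $0<\delta<\eta\epsilon/(8\pi)$. We claim that $D(t+\eta)\le\max\{\epsilon,d(t)\}$ whenever $t+\eta<L$. Letting $\epsilon$ and $\eta$ tend to zero will prove the lemma.

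We use induction in steps of length $\delta$. Suppose the claim holds at all $u\in[0,t-\delta]$ but fails at $t$. Put $y=d(t)$ and $y'=D(t+\eta)>\max\{\epsilon,y\}$. Let $Q(v)=\sC(y/v)-\sC(y'/v)\ge0$. By (\ref{main}) and (\ref{adm}),
\begin{align}
\int_0^{t+\eta}Q(D(u))\,du\le R(y)-R(y')\le\int_0^tQ(d(u))\,du. \label{sandwich}
\end{align}
For $y'\le v\le4$, Lemma \ref{lem:scalar} shows that $Q(v)=\int_y^{y'}\Lambda(r,v)dr$ is decreasing in $v$ and is at least $(y'-y)/(4\pi)$. For every $v$, it shows that
\begin{align*}
Q(v)\le\min\{\ln2,\ \pi^{-1}\ln(y'/y)\}\le2(y'-y)/y'.
\end{align*}
If $u\le t-\delta$, then $\epsilon<y'\le D(u+\eta)\le d(u)$, so $Q(d(u))\le Q(D(u+\eta))$. Cancelling these terms in (\ref{sandwich}) leaves $\eta(y'-y)/(4\pi)\le2\delta(y'-y)/\epsilon$. This contradicts the choice of $\delta$.
\end{IEEEproof}

\subsection{Passing to the Limit}
Let $\hat{\x}'$ be an estimate from $\lfloor\alpha N\rfloor$ bits, where $\alpha<L$. By (\ref{pyth}) and Lemmas \ref{lem:pin}--\ref{lem:gauss}, each of the following random variables tends to zero in probability:
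\begin{enumerate}
\item[(a)] the integral of $(e_N(t',s')-e_N(t,s))_+$ over $t\le t'$ and $s\le s'$, against two copies of $dt\,\varrho(ds)$;
\item[(b)] $\langle|\varepsilon_N|\rangle$;
\item[(c)] the integral inside the expectation in (\ref{gauss}), for $\epsilon=1,1/2,1/3,\ldots$;
\item[(d)] $\langle(e_N(t,s)-\|\x-\hat{\x}'\|^2)_+\,1\{t\ge\alpha\}\rangle$;
\item[(e)] for the posterior-mean rule, $\int_0^L\|\z_{\lfloor tN\rfloor}-\M(t,0)\|^2dt$.
\end{enumerate}
Call a sequence of outcomes, one for each $N$ in an infinite set, \emph{regular} if all these quantities tend to zero along it. There are only countably many quantities. Hence, from any events whose probabilities are bounded away from zero, we can select a regular sequence of outcomes. The same is true for two rules applied to the same $\x$, with the same $J$ and $\Y$.

\begin{proposition}\label{prop}
Every regular sequence has a subsequence along which $I_N$ converges locally uniformly to some function $I$, and for which the following holds with $R$ given by (\ref{legendre}). There is a nonincreasing, right-continuous, admissible $d$ with $\liminf\|\x-\hat{\x}'\|^2\ge d(\alpha)$. For the posterior-mean rule, $d$ solves (\ref{main}) on $[0,L)$, and $\|\x-\z_{\lfloor tN\rfloor}\|^2\to d(t)$ in $L^1(0,L)$.
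\end{proposition}
\begin{IEEEproof}
We pass to subsequences without comment. The functions $I_N$ converge by the Arzel\`a--Ascoli theorem.

\emph{Step 1: the errors converge.} Cut a bounded rectangle in $\{s>0\}$ into squares of side $\delta$. By (a), up to an $L^1$ error $o(1)$, the values of $e_N$ on an interior square lie between its averages on the upper-right and lower-left diagonal neighbors. The differences of these averages telescope along diagonals. So $e_N$ is within $O(\delta)+o(1)$ in $L^1$ of a bounded function that is constant on each square.

It follows that $e_N\to w$ in $L^1_{\rm loc}$ on $\{s>0\}$, with $w$ nonincreasing in both variables. The same argument in one dimension gives $e_N(\cdot,0)\to v$ in $L^1$, with $v$ nonincreasing.

\emph{Step 2: the balance equation.} Let $h$ be a weak limit of $h_N$ in $L^2(dt\,\varrho(ds))$. By (b), almost everywhere,
\begin{align}
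f(t,s):=\frac12\int_0^sw(t,r)\,dr=I(s)+\int_0^t[h(u,s)-h(u,0)]\,du. \label{limbal}
\end{align}
Since $0\le h\le\ln2$, the function $f$ has a Lipschitz version. It is concave in $s$, and $f(0,\cdot)=I$. Take $w=2\partial_s^+f$ everywhere; it is still nonincreasing in both variables. Define
\begin{align*}
d(t)=w(t,0)=\sup_{s>0}2f(t,s)/s .
\end{align*}
This function is nonincreasing and lower semicontinuous, and hence right-continuous. By (a), $v\ge d$ almost everywhere. By (d), $\liminf\|\x-\hat{\x}'\|^2\ge d(\alpha)$.

\emph{Step 3: the Hamiltonian.} Up to a null set, $\{v>0\}$ is an interval $[0,t_*)$. For each $\epsilon>0$, the functions $H^N_t$ with $e_N(t,0)\ge\epsilon$ are equicontinuous. Take weak limits in $t$ of $H^N_t(y)$ for all rational $y$. For almost every $t<t_*$, we obtain a continuous, concave, nondecreasing function $H_t$ with $H_t(0)=0$ and $H_t\le\ln2$. By Lemma \ref{lem:scalar}, $H_t'\le\Lambda(\cdot,v(t))$ on $(0,v(t))$.

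The convergence of $e_N$ is strong. Approximating $w$ by simple functions and using (c), we get
\begin{align}
h(t,s)=H_t(w(t,s))\qquad\text{for almost all }t<t_*,\ s>0. \label{ham}
\end{align}

\emph{Step 4: admissibility.} Let $t_0\le t_*$ be the right endpoint of $\{d>0\}$, or $0$ if this set is empty. Since $w(t,\cdot)\le d(t)$, we may replace $H_t(y)$ by $H_t(\min\{y,d(t)\})$ without affecting (\ref{ham}). As $\Lambda$ decreases in its second variable and $v\ge d$, we then have
\begin{align}
H_t(y')-H_t(y)\le\sC(y/d(t))-\sC(y'/d(t))\qquad\text{for }y<y' \label{slope}
\end{align}
and almost every $t<t_0$.

For $T\le t_0$, Lemma \ref{lem:hopf} applies to $F(t,s)=f(t,s)+\int_0^th(u,0)du$. It shows that $d(T)$ minimizes $R(y)+\int_0^TH_u(y)du$. With (\ref{slope}), this gives (\ref{adm}) at time $T$. After $t_0$ we have $d=0$, and neither side of (\ref{adm}) changes. So $d$ is admissible.

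\emph{Step 5: the posterior-mean rule.} Here $\nu_t=\mathcal{N}(0,\|\z_{\lfloor tN\rfloor}-\M(t,0)\|^2)$. By (e), the limit in Step 3 is $H_t(y)=\ln2-\sC(y/v(t))$. By (c), $h(t,0)=\ln2$ for almost every $t<t_*$. So (\ref{limbal}) gives, for almost every $s$,
\begin{align*}
\int_0^{t_*}\sC\big(w(u,s)/v(u)\big)\,du=I(s)-f(t_*,s)\le2s .
\end{align*}
Let $s\downarrow0$. Since $\sC>0$ on $[0,1)$, we find that $v=d$ almost everywhere. Together with (e), this proves the stated $L^1$ convergence.

For $T\le t_0$, formula (\ref{hopf}) at $s=0$ now reads
\begin{align*}
T\ln2=\min_{y\ge0}\Big\{R(y)+\int_0^T\big[\ln2-\sC(y/d(u))\big]du\Big\},
\end{align*}
and the minimum is attained at $y=d(T)$. This is (\ref{main}). After $t_0$, again, nothing changes.
\end{IEEEproof}

\subsection{Completion of the Proofs}
Suppose that Theorem \ref{thm1} fails for some $\eta$. Then there are counterexamples with $N=m\to\infty$ and $k/N\to0$. Take $L=3$ and $\alpha=1$. Select outcomes that satisfy $\|\x-\hat{\x}\|^2>\|\x-\hat{\x}'\|^2+\eta$ and are regular for both rules.

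The two rules have the same $I_N$, so Proposition \ref{prop} gives the same $R$ for both. Let $D$ be the limit for the posterior-mean rule and $d$ the limit for its competitor. By convexity of the squared norm and Lemma \ref{lem:comp},
\begin{align*}
\limsup\|\x-\hat{\x}\|^2\le\frac1\eta\int_1^{1+\eta}D(t)\,dt\le D(1)\le d(1)\le\liminf\|\x-\hat{\x}'\|^2 .
\end{align*}
This contradiction proves Theorem \ref{thm1}.

Now assume (\ref{stable}). By Lemma \ref{lem:balance}, $I_N(s)\to I(s)$ in probability, and so $I$ is Lipschitz. Add this convergence, for rational $s$, to the definition of regularity. Proposition \ref{prop} then always produces the function $R$ of Theorem \ref{thm2}. Applied to the posterior-mean rule, it yields a solution of (\ref{main}) on every $[0,L)$. By Lemma \ref{lem:comp}, these solutions agree and define a unique $D$.

If part 1) failed, we could select a regular sequence with $d(\alpha)\le D(\alpha)-\eta$. This contradicts Lemma \ref{lem:comp}.

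The same selection argument shows that, under the posterior-mean rule, $\|\x-\z_{\lfloor tN\rfloor}\|^2\to D(t)$ in $L^1(0,L)$, in probability. The mean squared error of $\E[\x\mid\F_m]$ is at most that of any $\z_i$ with $i\le m$. Its limit superior is therefore at most $D(\alpha-\delta)$ for every $\delta\in(0,\alpha)$. At a continuity point of $D$, this bound and part 1) give part 2). The proof of Theorem \ref{thm2} is complete.

\section{Sparse Signals at High Rate: Proof of Corollary \ref{cor}}\label{sec:sparse}
For the product prior, the information density is a sum of $n$ independent, identically distributed terms. So (\ref{stable}) follows from the law of large numbers. The unit ball has probability tending to one, and conditioning on it changes the information density by $o_P(1)$.

Given whether $\xi_1$ is zero, the scalar channel has average information $(\kappa/2)\ln(1+s)$. That event can be decoded with vanishing error as $s\to\infty$. Hence $I(s)=(\kappa/2)\ln s+h_b(\kappa)+o(1)$, and
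\begin{align}
R(y)=\frac\kappa2\ln\frac{\kappa}{ey}+h_b(\kappa)+o(1)\qquad\text{as }y\to0. \label{Rasym}
\end{align}
Since $R(0)=\infty$ and $R(y)<\infty$ for $y>0$, (\ref{main}) shows that $D(t)>0$ and $D(t)\to0$.

We rewrite (\ref{main}) on a logarithmic scale. Let $\sigma$ be the image of Lebesgue measure under $t\mapsto\ln(1/D(t))$. Put $c(x)=\sC(e^{-x})$, which vanishes for $x\le0$. Then
\begin{align*}
g(x):=R(e^{-x})-(c*\sigma)(x)\ge0,\qquad g=0\ \text{ on }\operatorname{supp}\sigma .
\end{align*}
For $x>0$, Lemma \ref{lem:scalar} gives $c'(x)=\frac12\E\psi(G\sqrt{e^x-1})$. This function is strictly decreasing, is $O(e^{-x/2})$, and has integral $\ln2$.

For $x\in\operatorname{supp}\sigma$, we have $c(1)\sigma([x,x+1])\le R(e^{-x-2})-R(e^{-x})=O(1)$. So $\sigma$ has uniformly bounded mass on unit intervals. It follows that $c*\sigma$ grows by $O(1)$ across any gap of the support. By (\ref{Rasym}), the gaps have bounded length.

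Take $t_j\to\infty$ and translate by $x_j=\ln(1/D(t_j))$. Along a subsequence, the translates of $\sigma$ converge vaguely to a measure $\sigma_\infty$. The translates of $g$ converge locally uniformly to
\begin{align*}
g_\infty(x)=\frac{\kappa x}2-\int[c(x-z)-c(-z)]\,\sigma_\infty(dz)\ge0 .
\end{align*}
The zero set of $g_\infty$ contains $\operatorname{supp}\sigma_\infty$, and its complementary intervals are bounded. On such an interval $g_\infty$ is convex, because $c$ is concave on $[0,\infty)$. It also vanishes at both ends. Hence $g_\infty\equiv0$, that is, $c'*\sigma_\infty=\kappa/2$ almost everywhere.

The Fourier transform of $c'$ has no real zero. At the origin it equals $\ln2$, and elsewhere its imaginary part is nonzero because $c'$ decreases strictly on $(0,\infty)$. By Wiener's Tauberian theorem \cite[Ch.~9]{Rud91}, the only bounded function annihilated by convolution with such a kernel is zero. Applying this after smoothing, we see that $\sigma_\infty$ is $\kappa/(2\ln2)$ times Lebesgue measure.

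The limit does not depend on the subsequence. The equality in (\ref{main}) therefore gives, as $\alpha\to\infty$,
\begin{align*}
\alpha\ln2-R(D(\alpha))=\int_0^\alpha\sH\Big(\frac{D(\alpha)}{D(u)}\Big)du\ \longrightarrow\ \frac{\kappa}{2\ln2}\int_0^\infty\sH(e^{-z})\,dz=\frac{\kappa A}2 .
\end{align*}
Substituting (\ref{Rasym}) yields (\ref{highrate}).

\section{Conclusion}\label{sec:concl}
We studied causal threshold rules for noiseless one-bit Gaussian measurements, with one comparison per row. For every prior on the unit ball, thresholds at the posterior-mean prediction are optimal up to a vanishing fraction of extra bits and a vanishing additive error. When the information density of the prior converges, the optimal error is given by (\ref{main}) away from its jumps. It remains open whether thresholds that look at later rows can do better, and for which priors the optimal error can be reached in polynomial time.

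\end{document}
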